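# A SHORT PROOF OF THE LOCAL CONVERGENCE THEOREM FOR INEXACT NEWTON METHODS BASED ON LEAST CHANGE UPDATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of Martínez's convergence theorem for quasi-Newton and inexact Newton methods whose parameters are updated by orthogonal projection. The theorem concerns iterations started near a nonsingular root and near a parameter for which the limiting iteration contracts. The projection manifolds must approach that parameter, and the projection norms a fixed norm, at Hölder rates. We exhibit a function of the point and the parameter whose square decreases at each iteration by at least the squared length of the update. One induction then gives linear convergence and square summability of the updates. The ideal rate follows under Martínez's asymptotic secant condition.

## 1. INTRODUCTION

Let $\Omega\subset\mathbf R^n$ be open, let $F:\Omega\to\mathbf R^n$ be of class $C^1$, and write $J=F'$. We are concerned with iterative methods for the system

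$$F(x)=0.\tag{1.1}$$

Newton's method moves from $x^k$ to

$$x_N^k=x^k-J(x^k)^{-1}F(x^k).\tag{1.2}$$

Inexact Newton methods [5] compute this point approximately. Quasi-Newton methods [1, 8] replace $J(x^k)$ by a matrix $B_k$ that is updated as the iteration proceeds. Many of the standard updates are orthogonal projections [7]. Their local theory is due to Broyden, Dennis, and Moré [2], Dennis and Moré [6], and Dennis and Walker [9].

Martínez [12] treated both kinds of method in one model. There $B_k=\varphi(x^k,E_k)$, and the parameter $E_k$ is projected onto a varying affine manifold in a varying norm. Suppose that the iteration starts near a pair $(x^*,E^*)$, where $x^*$ is a nonsingular root and $|I-\varphi(x^*,E^*)^{-1}J(x^*)|\le r^*<1$. Under continuity of $\varphi$ and Hölder conditions on the manifolds and the norms, he proves that $x^k\to x^*$ linearly and that $E_{k+1}-E_k\to0$ [12, Theorems 3.2 and 3.3]. His main result adds an asymptotic secant condition and concludes that the limiting convergence factor is at most the "ideal" value $r^*$ [12, Theorem 3.5]. This theory yields the main results of Dennis and Walker [13]; see [14, 15] for later developments.

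The proof in [12] has three stages. A bounded deterioration estimate for $\|E_k-E^*\|$ and an induction on six statements give linear convergence. A separate argument by contradiction, with nested infinite index sets and two auxiliary projections of $E^*$, shows that $E_{k+1}-E_k\to0$. A second analysis of the step then gives the rate. For particular updates the middle stage is classically done by summing a refined estimate, once linear convergence is known; see [2], [8, Chapter 8], and, for explicit rates, [10, 11]. We know of no earlier proof of the general theorem shorter than that of [12].

Our observation is that nothing deteriorates if the point and the parameter are measured together. Under the hypotheses used for linear convergence, and for suitable $c,s>0$, the quantity

$$W_k=\|E_k-E^*\|+c\,|x^k-x^*|^s$$

satisfies

$$W_{k+1}^2+\|E_{k+1}-E_k\|^2\le W_k^2.\tag{1.3}$$

This inequality keeps the iteration near $(x^*,E^*)$, and it telescopes, so the middle stage disappears. A single estimate of the step serves for both the linear and the ideal rate. We obtain all the conclusions of [12, Theorems 3.2, 3.3, and 3.5] with no additional hypothesis and without quoting any convergence result.

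Several ingredients come from earlier work. The splitting in Lemma 3.1 is of Dennis–Moré type [6, 9] and underlies [12, (3.40)]. The comparison with the Newton point, and the use of the Pythagorean theorem at a point of the manifold near $E^*$, are also in [12]. Inequalities like (1.3) are characteristic of Fejér monotone sequences. In particular, Combettes and Vũ [4, proof of Theorem 5.1] show that the increments of variable metric projection methods vanish when the sets have a common point and the perturbations are assumed summable. Adding the tail of an error series to obtain a monotone quantity is a standard device (see, for example, [16]), and potentials depending on the matrix alone are familiar in quasi-Newton theory [3].

Our contribution is to carry the whole Pythagorean identity through the change of norm (Lemma 3.2), and to replace the tail of the error series by $c|x^k-x^*|^s$. This term depends only on the current point, so it can be used before convergence is known.

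The method is described in §2, and the theorem is proved in §3. An example is worked out in §4, and §5 contains some remarks on the hypotheses.

## 2. GENERAL DESCRIPTION OF THE METHOD AND AN EXAMPLE

**2.1. The model algorithm.** Fix any norm $|\cdot|$ on $\mathbf R^n$, and use the same symbol for the induced matrix norm. Let $X$ be a finite-dimensional real vector space with an inner product norm $\|\cdot\|$, and let $\varphi:\Omega\times X\to\mathbf R^{n\times n}$.

Each pair $x,z\in\Omega$ is assigned an inner product norm $\|\cdot\|_{x,z}$ on $X$ and a nonempty affine subspace $V(x,z)\subset X$. We write $P_{xz}$ for the orthogonal projection onto $V(x,z)$ in that norm. The following is the model algorithm of [12].

**Algorithm 2.1.** Start from $(x^0,E_0)\in\Omega\times X$, and repeat for $k=0,1,2,\dots$:

*Step 1.* Set $B_k=\varphi(x^k,E_k)$, $\;h_k=-B_k^{-1}F(x^k)$, and $x_Q^k=x^k+h_k$.

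*Step 2.* Set $E_{k+1}=P_{x^kx_Q^k}(E_k)$.

*Step 3.* With $x_N^k$ as in (1.2), choose any $x^{k+1}$ such that

$$|x^{k+1}-x_N^k|\le|x_Q^k-x_N^k|.$$

Taking $x^{k+1}=x_Q^k$ gives a quasi-Newton method. Improving $x_Q^k$ by a linear solver that does not increase the error gives an inexact Newton method. Our results hold for all admissible choices in Step 3.

**2.2. Structured secant updates.** Let $\Omega$ be convex, and let $\mathcal A\subset\mathbf R^{n\times n}$ be an affine subspace containing $J(x)$ for every $x\in\Omega$. Take $X=\mathbf R^{n\times n}$ and $\varphi(x,E)=E$, let all the norms on $X$ be the Frobenius norm, and put

$$V(x,z)=\{E\in\mathcal A: E(z-x)=F(z)-F(x)\}.$$

The choice $\mathcal A=\mathbf R^{n\times n}$ gives Broyden's update. Other choices give its sparse and symmetric versions [7].

## 3. MAIN CONVERGENCE RESULTS

The assumptions are numbered as in [12]. A quotient $0/0$ is read as $0$, which covers iterations that reach the root in finitely many steps.

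**Assumption 1.** The point $x^*\in\Omega$ satisfies $F(x^*)=0$, and $J(x^*)$ is nonsingular.

In [12] this assumption also requires $\Omega$ to be convex and bounded, and $J$ to satisfy a Hölder condition at $x^*$. We do not need these requirements.

**Assumption 2.** For some $E^*\in X$, the map $\varphi$ is continuous near $(x^*,E^*)$, the matrix $B_*=\varphi(x^*,E^*)$ is nonsingular, and

$$|I-B_*^{-1}J(x^*)|\le r^*<1.$$

Fix a compact neighborhood $U\subset\Omega\times X$ of $(x^*,E^*)$ on which $\varphi$ is continuous and both $\varphi(x,E)$ and $J(x)$ are nonsingular. For $(x,E)\in U$ write

$$B=\varphi(x,E),\qquad h=-B^{-1}F(x),\qquad x_Q=x+h,\qquad x_N=x-J(x)^{-1}F(x).$$

The first lemma estimates the new point.

**Lemma 3.1.** *Under Assumptions 1 and 2 there are a constant $K>0$ and a function $\omega$ of $x$ alone, with $\omega(x)\to\omega(x^*)=0$ as $x\to x^*$, such that*

$$|y-x^*|\le\Big(r^*+K\,\frac{|(B-B_*)h|}{|h|}+\omega(x)\Big)|x-x^*|\tag{3.1}$$

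*whenever $(x,E)\in U$ and $|y-x_N|\le|x_Q-x_N|$.*

*Proof.* Put $e=|x-x^*|$. Since $F(x)=J(x^*)(x-x^*)+o(e)$ and $J$ is continuous,

$$|x_N-x^*|=o(e),\qquad |x-x^*-B_*^{-1}F(x)|\le r^*e+o(e).$$

Neither remainder involves $E$. From $Bh=-F(x)$ we get

$$x_Q-x^*=\big[x-x^*-B_*^{-1}F(x)\big]-B_*^{-1}(B-B_*)h.$$

Both $|B^{-1}|$ and $|F(x)|/e$ are bounded on $U$, so $|B_*^{-1}|\,|h|\le Ke$ for some $K$. The last term therefore has norm at most $Ke\,|(B-B_*)h|/|h|$. Now (3.1) follows from

$$|y-x^*|\le|x_Q-x_N|+|x_N-x^*|\le|x_Q-x^*|+2|x_N-x^*|.\qquad\square$$

The next two assumptions govern the projections. They involve constants $c_1,c_2,p,q>0$, and we write

$$\sigma(x,z)=\max\{|x-x^*|,|z-x^*|\},\qquad s=\min\{p,q\}.$$

Since $\Omega$ may be shrunk at the outset, they are needed only near $x^*$.

**Assumption 3.** For all $x,z\in\Omega$, some $\hat E\in V(x,z)$ satisfies $\|\hat E-E^*\|\le c_2\,\sigma(x,z)^p$.

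**Assumption 4.** For all $x,z\in\Omega$ and $E\in X$, with $\kappa=1+c_1\sigma(x,z)^q$,

$$\|E\|_{x,z}\le\kappa\|E\|\qquad\text{and}\qquad\|E\|\le\kappa\|E\|_{x,z}.$$

The second lemma estimates the new parameter. We shall use the triangle inequality of the Euclidean plane in the form

$$\sqrt{(a+t)^2+b^2}\le\sqrt{a^2+b^2}+t\qquad(a,b,t\ge0).\tag{3.2}$$

**Lemma 3.2.** *Under Assumptions 3 and 4 there is $C>0$ with the following property. If $x,z\in\Omega$, $\sigma=\sigma(x,z)\le1$, and $\|E-E^*\|\le1$, then $E_+=P_{xz}(E)$ satisfies*

$$\sqrt{\|E_+-E^*\|^2+\|E_+-E\|^2}\le\|E-E^*\|+C\sigma^s.\tag{3.3}$$

*Proof.* Take $\hat E$ from Assumption 3 and put $\eta=\|\hat E-E^*\|$. Since $\hat E\in V(x,z)$, the Pythagorean theorem gives

$$\|E_+-\hat E\|_{x,z}^2+\|E_+-E\|_{x,z}^2=\|E-\hat E\|_{x,z}^2.\tag{3.4}$$

By (3.2), (3.4), and Assumption 4,

$$
\begin{aligned}
\sqrt{\|E_+-E^*\|^2+\|E_+-E\|^2}
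&\le\sqrt{\|E_+-\hat E\|^2+\|E_+-E\|^2}+\eta\\
&\le\kappa\|E-\hat E\|_{x,z}+\eta\\
&\le\kappa^2\big(\|E-E^*\|+\eta\big)+\eta .
\end{aligned}
$$

The last expression exceeds $\|E-E^*\|$ by at most $(\kappa^2-1)+(\kappa^2+1)c_2\sigma^p$. As $\sigma\le1$, this is at most $C\sigma^s$ with $C=c_1(2+c_1)+c_2\big(1+(1+c_1)^2\big)$. $\square$

We can now prove linear convergence together with (1.3).

**Theorem 3.1.** *Let Assumptions 1 to 4 hold, and let $r\in(r^*,1)$. Put*

$$c=\frac{C}{1-r^s},\qquad W(x,E)=\|E-E^*\|+c\,|x-x^*|^s,\qquad W_k=W(x^k,E_k).$$

*There are $\varepsilon,\delta>0$ such that, if $|x^0-x^*|\le\varepsilon$ and $\|E_0-E^*\|\le\delta$, then Algorithm 2.1 is well defined and, for every $k\ge0$, we have $(x^k,E_k)\in U$ and*

$$\max\{|x_Q^k-x^*|,\,|x^{k+1}-x^*|\}\le r\,|x^k-x^*|,\tag{3.5}$$

$$W_{k+1}^2+\|E_{k+1}-E_k\|^2\le W_k^2.\tag{3.6}$$

*Proof.* The set $S=\{(x,E)\in\mathbf R^n\times X: W(x,E)\le\rho\}$ shrinks to $(x^*,E^*)$ as $\rho\to0$. Fix $\rho>0$ so small that $S\subset U$ and, on $S$,

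$$|x-x^*|\le1,\qquad\|E-E^*\|\le1,\qquad r^*+K|\varphi(x,E)-B_*|+\omega(x)\le r.$$

Choose $\varepsilon,\delta>0$ with $\delta+c\varepsilon^s\le\rho$, so that $(x^0,E_0)\in S$.

Suppose that $(x^k,E_k)\in S$. Lemma 3.1, with $y=x_Q^k$ and with $y=x^{k+1}$, gives (3.5). In particular $(x_Q^k,E_k)\in S$, so $x_Q^k\in\Omega$ and Step 2 is defined. Also $\sigma(x^k,x_Q^k)=|x^k-x^*|$. By (3.2), (3.3), and (3.5),

$$
\begin{aligned}
\sqrt{W_{k+1}^2+\|E_{k+1}-E_k\|^2}
&\le\sqrt{\|E_{k+1}-E^*\|^2+\|E_{k+1}-E_k\|^2}+c\,|x^{k+1}-x^*|^s\\
&\le\|E_k-E^*\|+(C+cr^s)\,|x^k-x^*|^s\\
&=W_k,
\end{aligned}
$$

because $C+cr^s=c$. This is (3.6). It implies $(x^{k+1},E_{k+1})\in S$, which completes the induction. $\square$

**Corollary 3.1.** *Under the hypotheses and starting conditions of Theorem 3.1, $x^k\to x^*$, and*

$$\|E_{k+j}-E^*\|\le\|E_k-E^*\|+c\,|x^k-x^*|^s\quad(k,j\ge0),\qquad\sum_{k=0}^\infty\|E_{k+1}-E_k\|^2\le W_0^2.$$

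*Proof.* Convergence follows from (3.5). The first inequality follows from $W_{k+j}\le W_k$, and the second from summing (3.6). $\square$

Theorem 3.1 and Corollary 3.1 contain [12, Theorems 3.2 and 3.3]. The last assumption is the asymptotic secant condition.

**Assumption 5.** The iterates satisfy

$$\lim_{k\to\infty}\frac{|(B_{k+1}-B_*)h_k|}{|h_k|}=0.$$

**Theorem 3.2** (Martínez [12, Theorem 3.5]). *Let Assumptions 1 to 4 hold. There are $\varepsilon,\delta>0$ such that, if $|x^0-x^*|\le\varepsilon$ and $\|E_0-E^*\|\le\delta$, then Algorithm 2.1 is well defined and $x^k\to x^*$. If the iterates also satisfy Assumption 5, then*

$$\limsup_{k\to\infty}\frac{|x_Q^k-x^*|}{|x^k-x^*|}\le r^*,\qquad\limsup_{k\to\infty}\frac{|x^{k+1}-x^*|}{|x^k-x^*|}\le r^*,\tag{3.7}$$

*and so the convergence is q-superlinear when $r^*=0$.*

*Proof.* Take $\varepsilon,\delta$ from Theorem 3.1 for any $r\in(r^*,1)$. By Corollary 3.1, $x^k\to x^*$ and $E_{k+1}-E_k\to0$. Since $\varphi$ is uniformly continuous on $U$, it follows that $B_{k+1}-B_k\to0$. Assumption 5 then gives

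$$\frac{|(B_k-B_*)h_k|}{|h_k|}\le|B_k-B_{k+1}|+\frac{|(B_{k+1}-B_*)h_k|}{|h_k|}\longrightarrow0.$$

As $\omega(x^k)\to0$, Lemma 3.1 with $y=x_Q^k$ and with $y=x^{k+1}$ yields (3.7). $\square$

## 4. LOCAL CONVERGENCE OF A PARTICULAR FAMILY

Our assumptions are implied by those of [12], so Theorem 3.2 can be used wherever [12, Theorem 3.5] applies. As an illustration we recover the known result for the family of §2.2. It shows where a Hölder condition on $J$ enters in practice.

**Theorem 4.1.** *In the setting of §2.2, let Assumption 1 hold, and suppose that $\|J(x)-J(x^*)\|_F\le M|x-x^*|^p$ on $\Omega$ for some $M,p>0$. If $(x^0,E_0)$ is close enough to $(x^*,J(x^*))$, then Algorithm 2.1 is well defined and $x^k\to x^*$ q-superlinearly.*

*Proof.* Assumption 2 holds with $E^*=J(x^*)$ and $r^*=0$. Assumption 4 holds because the norm is fixed. The matrix

$$\hat E(x,z)=\int_0^1J(x+t(z-x))\,dt$$

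belongs to $V(x,z)$ and satisfies $\|\hat E(x,z)-E^*\|_F\le M\sigma(x,z)^p$, which is Assumption 3. Theorem 3.1 now shows that $x^k$ and $x_Q^k$ tend to $x^*$. Since $B_{k+1}h_k=\hat E(x^k,x_Q^k)h_k$ and $\hat E(x^k,x_Q^k)\to B_*$, Assumption 5 holds, and Theorem 3.2 applies. $\square$

## 5. FINAL REMARKS

The geometry of the update enters the proof only through (3.4), and only the inequality "$\le$" is used there. That inequality holds for the metric projection onto any nonempty closed convex set. All of §3 therefore remains valid, with the same proofs, when the sets $V(x,z)$ are closed and convex rather than affine.

The argument does not require $E_k\to E^*$, and does not assert it. The decreasing sequence $W_k$ may have a positive limit. This is why the remainder $\omega$ in Lemma 3.1 has to be independent of $E$.

As in [12], the results require both $x^0$ to be near $x^*$ and $E_0$ to be near $E^*$. The proof merges these two requirements into the single condition $W(x^0,E_0)\le\rho$, which the algorithm preserves.
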